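# A Quasi-Polynomial Constant-Factor Approximation for Min Max Editing to Tree-Like Graphs and Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Min max correlation clustering edits a graph into disjoint cliques while minimizing the largest number of edits at a vertex. We study the same objective for tree-like targets. Fix any minor-closed class that excludes a planar graph, such as the series-parallel graphs or the graphs of treewidth at most $w$. For min max editing of an arbitrary graph into this class, we give a deterministic constant-factor approximation that runs in time $n^{O(\log n)}$. In polynomial time, we obtain the ratio $O(\min\{\log n,\log^2(\mathrm{OPT}+2)\})$. The constants depend on the class. The same bounds hold, relative to $\max\{\mathrm{OPT},1\}$, for correlation clustering in which the clusters may be attached to a backbone of fixed treewidth.

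## 1 Introduction

Let $G$ be the graph of positive edges of a complete signed graph. Min max correlation clustering asks for a disjoint union of cliques $H$ that minimizes

$$\max_{v\in V}|N_G(v)\,\Delta\,N_H(v)|.$$

Puleo and Milenkovic [16] introduced the problem. Their ratio of 48 was lowered to 7 [5], to 5 [10], to 4 [9], and to 3 by Roche [19]. Cao, Roche and Su [3] obtained the ratio $3+\epsilon$ in nearly linear time.

These results recover a structure from adversarial noise while keeping the error small at every vertex. They require that the structure has no connections between clusters. In a recommendation graph, however, a popular item can tie many communities together, and such items can be related to each other. We ask whether a guarantee at every vertex is still possible when the connections form a tree-like pattern of unbounded depth.

The difficulty is already present without any large clusters, where the problem is *fair edge deletion*, introduced by Lin and Sahni [15]. Call a property $\Pi$ of graphs *tree-like* if it satisfies three conditions:

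- It is definable in monadic second-order logic with vertex and edge sets ($\mathrm{MSO}_2$), possibly using finitely many labels.
- It is preserved when edges are deleted.
- The graphs with $\Pi$ have bounded treewidth.

By the theory of graph minors, every minor-closed class that excludes a planar graph is tree-like [6, 17]. Adding edges never helps to reach a tree-like property, so editing is the same as deletion.

**THEOREM 1.1.** *Fix a tree-like property $\Pi$. Suppose we are given an $n$-vertex graph $G$ and integers $\phi_v\ge0$, and that $G-F$ has $\Pi$ for some edge set $F$ with $\deg_F(v)\le\phi_v$ for all $v$. Then we can deterministically find an edge set $D$ such that $G-D$ has $\Pi$, with either of the following guarantees:*

*(a) $\deg_D(v)\le O(1+\frac{\log n}{d})\cdot\phi_v$ for all $v$, in time $n^{O(d)}$, for any chosen integer $d\ge1$;*

*(b) $\deg_D(v)\le O(\log^2(\phi_v+2))\cdot\phi_v$ for all $v$, in polynomial time.*

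*The hidden constants depend only on $\Pi$.*

Trying every common value of the $\phi_v$ gives the ratios in the abstract. The constant ratio comes from $d=\lceil\log n\rceil$. We do not obtain a constant ratio in polynomial time for unbounded OPT, and our constants are large.

To include clusters, say that $H$ has a *backbone* $B\subseteq V$ of *width* $w$ if two conditions hold. First, the components of $H-B$, called clusters, are cliques. Second, the *torso* has a tree decomposition with bags of size at most $w$. The torso is obtained from $H[B]$ by making the neighborhood of each component of $H-B$ a clique. This is a case of the hybrid width of Eiben et al. [7]. Width 0 forces $B=\emptyset$ and gives correlation clustering.

**THEOREM 1.2.** *Fix $w$. Let $\mathrm{OPT}$ be the minimum of $\max_v|N_G(v)\Delta N_H(v)|$ over all graphs $H$ with a backbone of width $w$, and let $\phi=\max\{\mathrm{OPT},1\}$. We can deterministically find such an $H$ with objective value $O(\phi)$ in time $n^{O(\log n)}$, or with value $O(\phi\cdot\min\{\log n,\log^2(\phi+2)\})$ in polynomial time. The constants depend on $w$.*

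Neither theorem restricts the input graph or relaxes the target class.

We now review the closest earlier work. For forests, degree-bounded matroid bases give a constant additive error [11]. Deciding whether the deletion of a matching leaves a forest is NP-complete [14], so a ratio below 2 is NP-hard even there. Fair edge deletion can be solved exactly when the *input* has bounded treewidth [20]. For the *total* cost of deletion to bounded treewidth, Fomin et al. [8] gave a constant ratio for vertices. Bansal, Reichman and Umboh [1] gave a bicriteria algorithm for edges, and Włodarczyk [21] gave a constant ratio for weighted vertices. These three results do not bound the loss at each vertex. We know of no earlier polylogarithmic ratio for the min max objective, even for treewidth two.

Several tools we use come from earlier work. Replacing a subgraph with a small boundary by an equivalent one is the protrusion method [2, 8, 21]. Our hierarchy of well-linked edge sets follows Korhonen [12], who builds on Robertson and Seymour [18]. Either rounding a fractional point or cutting it off is the method of Carr et al. [4]. The new part is the control of the deletions at each vertex.

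## 2 Technical Overview

The 3-approximation [19] uses neighborhood similarity to determine the clusters of the high-degree vertices. In Section 10, the same idea finds the large clusters around a backbone and reduces Theorem 1.2 to Theorem 1.1. Similarity does not find the backbone itself, because a vertex of very high degree may resemble no other vertex.

We partition the edges into *pieces*, each of bounded treewidth and with few boundary vertices. Pieces are merged for as long as possible. When merging stops, every solution must change a constant fraction of the pieces. Making such changes ourselves lets merging resume, and $O(\log n)$ rounds suffice. The challenge is to keep a vertex from paying in every round.

For a vertex inside a piece, we prove that inclusion-minimal changes can touch that piece only a constant number of times in the entire run. A *hub*, meaning a vertex that stays on boundaries, needs a different argument. Once we make a change, a solution that intended an equivalent change no longer has to pay for it. The algorithm uses this as follows:

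1. Choose a distribution of changes for each piece that meets the hubs' budgets in expectation.
2. Make the changes that have constant probability, and subtract their expected cost from the budgets.
3. Recurse with the remaining budgets.
4. If the recursion proves that these budgets are too small, turn its proof into a new constraint for Step 1.

## 3 Preliminary Definitions

Until Section 10, let $w\ge1$ bound the treewidth of the graphs with $\Pi$. Let $G=(V,E)$ and $m=|E|$, and assume without loss of generality that $\phi_v\le n$. We regard edge sets as graphs. The algorithm deletes edges over time, and $E'$ denotes the current edge set.

**DEFINITION 1.** *An edge set $F$ is admissible if $\deg_F(v)\le\phi_v$ for all $v$. A set $F\subseteq E'$ is feasible if it is admissible and $\mathrm{tw}(E'\setminus F)\le w$.*

A feasible set exists initially, and its restriction stays feasible after any deletions.

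**DEFINITION 2.** *The boundary $\partial A$ of $A\subseteq E'$ consists of the vertices incident to both $A$ and $E'\setminus A$. Let $\lambda(A)=|\partial A|$. A split of $A$ is a partition into $A_1,A_2$ with $\lambda(A_1),\lambda(A_2)<\lambda(A)$. A set with no split is well-linked.*

The function $\lambda$ is symmetric and submodular. Hence $\lambda(X)+\lambda(Y)$ is at least $\lambda(X\cap Y)+\lambda(X\cup Y)$, and also at least $\lambda(X\setminus Y)+\lambda(Y\setminus X)$.

**LEMMA 3.1.**

*(a) A well-linked set stays well-linked when edges outside it are deleted.*

*(b) If a union of disjoint well-linked sets has a split, then it has a split that divides none of them.*

*(c) If $A$ is well-linked and $\mathrm{tw}(A)\le w$, then $\lambda(A)\le3(w+1)$.*

*Proof.* (a) For a partition $A_1,A_2$ of $A$, let $S=V(A_1)\cap V(A_2)$ and $Z_i=(\partial A\cap V(A_i))\setminus S$. Then $\lambda(A_i)=|S|+|Z_i|$. So the partition is a split exactly when $|S\setminus\partial A|<\min\{|Z_1|,|Z_2|\}$. Shrinking $\partial A$ cannot make this inequality become true.

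(b) Let $A_1,A_2$ be a split, and let $B$ be one of the well-linked sets. We may assume that $\lambda(B\cap A_1)\ge\lambda(B)$. The two inequalities above give $\lambda(A_1\cup B)\le\lambda(A_1)$ and $\lambda(A_2\setminus B)\le\lambda(A_2)$. So we can move all of $B$ into $A_1$. Repeat this for each $B$.

(c) By the balanced separator property of treewidth, $A$ has a separation $(V_1,V_2)$ of order at most $w+1$ with $|\partial A\setminus V_i|\le\frac23\lambda(A)$ for both $i$. Assign each edge to a side containing it. Both resulting sets have boundary size at most $w+1+\frac23\lambda(A)$. This is a split if $\lambda(A)>3(w+1)$. ∎

Set $r=12(w+1)$.

**DEFINITION 3.** *For $X\subseteq E$ and $Z\subseteq V$, let $\mathrm{type}_Z(X)$ be the family of graphs $J$ with $V(J)\cap V=Z$ and $\mathrm{tw}(J\cup X)\le w$. A set $D$ gives $A$ the type $\mathrm{type}_{\partial A}(A\setminus D)$. It changes $A$ if this differs from $\mathrm{type}_{\partial A}(A)$.*

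Deleting edges can only enlarge a type. We use two known facts.

**FACT 3.2** (finite index; see [2, 6]). *There is a constant $T=T(w)$ such that every $Z$ with $|Z|\le r$ has at most $T$ types. Each type is defined by one of finitely many $\mathrm{MSO}_2$ formulas, with the vertices of $Z$ as constants.*

**FACT 3.3** ([20]). *Fix an $\mathrm{MSO}_2$ formula and a treewidth bound. Suppose we are given a labeled graph within this bound and a set of allowed degrees for each vertex. In polynomial time, we can find an edge set that satisfies the formula and has allowed degrees, or report that none exists.*

This is proved by dynamic programming over a tree decomposition, with a degree counter for each vertex of a bag. Keeping the lightest partial solution for each table entry also finds a solution of minimum edge weight.

**LEMMA 3.4.** *Let $X,X'\subseteq B\subseteq E'$ satisfy $\mathrm{type}_{\partial B}(X)=\mathrm{type}_{\partial B}(X')$, and let $Y\subseteq E'\setminus B$. Then $\mathrm{tw}(X\cup Y)\le w$ if and only if $\mathrm{tw}(X'\cup Y)\le w$. If $B\cup Y\subseteq A\subseteq E'$, then also $\mathrm{type}_{\partial A}(X\cup Y)=\mathrm{type}_{\partial A}(X'\cup Y)$.*

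*Proof.* The graph $Y$ meets $V(B)$ only in $\partial B$. So does $Y\cup J$ whenever $V(J)\cap V=\partial A$, since $V(B)\cap\partial A\subseteq\partial B$. Rename the vertices of these graphs outside $\partial B$ and apply Definition 3. ∎

**DEFINITION 4.** *For nonempty $A$ with $\lambda(A)\le r$, let $h(A)\in\{1,\dots,T\}$ be the number of types for $\partial A$ that contain $\mathrm{type}_{\partial A}(A)$. The potential of $A$ is*

$$\psi(A)=(3T)^{\lambda(A)}h(A).$$

*Let $\psi(\emptyset)=0$ and $K=T(3T)^r$, so that $\psi\le K$.*

**LEMMA 3.5.** *Let $\lambda(A)\le r$. Every split of $A$ satisfies $\psi(A_1)+\psi(A_2)<\psi(A)$. If $D$ is deleted from the current graph, then the new potential of $A\setminus D$ is at most the old potential of $A$. It is strictly smaller if $D$ changes $A$.*

*Proof.* A set with a smaller boundary than $A$ has potential at most $T(3T)^{\lambda(A)-1}\le\psi(A)/3$. This handles splits, and deletions that shrink the boundary. If the boundary stays the same, the type can only grow, and strict growth lowers $h$. ∎

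## 4 Algorithm

The algorithm maintains partitions $\mathcal P_0,\dots,\mathcal P_j$ of $E'$, each refining the next. Every part is well-linked and has at most $r$ boundary vertices. Initially there is only $\mathcal P_0$, the partition into single edges. The parts of the last partition are the *pieces*, and $N$ is their number.

To *repair* $\mathcal P_i$, we repeatedly split parts that are not well-linked, without dividing any part of $\mathcal P_{i-1}$. This is possible by Lemma 3.1(b). There are two operations.

- **Merge.** Choose between $K+1$ and $2K$ pieces whose union has at most $r$ boundary vertices. Append a copy of the last partition in which they are united, and repair it.
- **Delete**$(D)$. Remove $D$ from the graph and from all parts, and discard empty parts. Then repair $\mathcal P_1,\dots,\mathcal P_j$ in this order.

A subset $D$ of a piece $A$ is *tight* if it is nonempty and admissible, and no proper subset of $D$ gives $A$ the same type. An admissible subset that changes $A$ can be shrunk to a tight set giving the same type. Since types are monotone, it suffices to drop one edge at a time. We apply Delete only to unions of tight sets.

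Let

$$\varepsilon=\frac1{1+4Kr},\qquad\theta=\frac{\varepsilon}{2T},\qquad\delta=\frac1{4d}.$$

The *profile* of an admissible subset $D$ of a piece $A$ consists of the type that $D$ gives $A$ and the degrees of $D$ at the vertices of $\partial A$. For a profile $p$, write $p(v)$ for the degree at $v\in\partial A$, and put $p(v)=0$ elsewhere. We use one variable $q(A,p)\ge0$ for each piece and each of its profiles, with the constraints

$$\sum_p q(A,p)=1\ \text{ for each }A,\qquad\sum_A\ \sum_{p\text{ changes }A}q(A,p)\ge\varepsilon N.\tag{4.1}$$

Given $q$, a type $\tau\ne\mathrm{type}_{\partial A}(A)$ is *frequent* for $A$ if the profiles of type $\tau$ have total weight at least $\theta$. Define

$$\mathrm{load}_v(y)=\sum_{A,p}y(A,p)\,p(v).$$

Let $\mathrm{rest}^q_v(y)$ be the same sum, restricted to the profiles whose types are not frequent under $q$. Both are linear functions of $y$.

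For each frequent pair $(A,\tau)$, let $\mu_v$ be the mean of $p(v)$ under $q(A,\cdot)$ conditioned on type $\tau$. The conditional mean of $\sum_{v:\mu_v>0}p(v)/\mu_v$ is at most $r$. So some profile in the support has $p(v)\le r\mu_v$ for every $v$. Take a set with this profile and shrink it to a tight set $D_{A,\tau}$ giving the type $\tau$.

A *state* consists of the current graph, the partitions and a set of *retired* vertices, which is initially empty.

**Algorithm 1**

```
function Solve(state, budgets b, depth t)
    apply Merge while possible
    if N ≤ K or t = 0 then return state
    retire every vertex that is on the boundary of no piece
    W ← the vertices that have never been retired
    Q0 ← the polytope (4.1)
    while Q = {y ∈ Q0 : load_v(y) ≤ b_v for all v ∈ W} is nonempty do
        q ← the point of Q with minimum Euclidean norm
        D ← the union of D_{A,τ} over all frequent pairs (A,τ)
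        b'_v ← δ⌈rest^q_v(q)/δ⌉ + 3δ for all v ∈ W
        call Solve(a copy of state after Delete(D), b', t − 1)
        if the call returns a state then return that state
        otherwise it returns prices π; add constraint (4.2) to Q0
    end while
    return prices π satisfying (4.3)
end function
```

*Prices* are a probability vector on $W$, extended by zeros. Given prices $\pi$ from the recursive call, round each entry up to a multiple of $\delta/n^2$ to obtain $\hat\pi$. Round $\sum_v\pi_vb'_v$ down to a multiple of $\delta$ to obtain $\beta$. The new constraint is

$$\sum_v\hat\pi_v\,\mathrm{rest}^q_v(y)\ge\beta.\tag{4.2}$$

If $Q$ is empty and $Q_0$ is not, linear programming duality gives prices with

$$\sum_v\pi_v\,\mathrm{load}_v(y)>\sum_v\pi_vb_v\qquad\text{for all }y\in Q_0.\tag{4.3}$$

The main program repeatedly replaces its state by $\mathrm{Solve}(\text{state},(\phi_v)_v,d)$ until $N\le K$. It aborts if it receives prices or if some $Q_0$ is empty. We show that neither happens when a feasible set exists.

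**THEOREM 4.1.** *If a feasible set exists, the main program ends with a graph of treewidth at most $2K^2r$. Every vertex $v$ loses at most $O(1+\frac{\log n}{d})\cdot\phi_v$ edges.*

*Proof.* Sections 5 to 8 establish four statements.

1. **(No Repeated Cutting).** If $A$ is a piece at some moment, then at most $K$ later Deletes remove an edge of $A$. Its remaining edges always lie in at most $K$ pieces.
2. **(Tree-Like Pieces).** Every piece has treewidth at most $2K^2r$. If $N\le K$, so does the current graph.
3. **(Many Pieces Change).** If $N>K$ and no Merge is possible, then every feasible set changes at least $\varepsilon N$ pieces.
4. **(Charging the Hubs).** The polytope $Q_0$ is never empty. If Solve returns prices, then $\sum_v\pi_v\deg_F(v)>\sum_v\pi_vb_v$ for every feasible $F$. If it returns a state, then each $v$ loses at most $\frac r\theta(b_v+4\delta t)$ edges during the call before it is retired.

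By Statement 4, a call with $b_v=\phi_v$ must return a state.

Let $\Psi\le KN$ be the total potential of the pieces. A Merge replaces pieces of total potential at least $K+1$ by pieces of total potential at most $K$, so it lowers $\Psi$. Now consider a Delete, and let $N'$ be the number of pieces with a frequent type. By (4.1), $\varepsilon N\le N'+NT\theta$, so $N'\ge\varepsilon N/2$. All these pieces are changed. By Lemma 3.5, $\Psi$ drops by at least $\varepsilon\Psi/(2K)$.

Initially $\Psi\le Km$, so only $O(\log n)$ Deletes lead to any state. A call from the main program that ends with $N>K$ has made $d$ of them. Hence the main program makes $O(1+\frac{\log n}{d})$ calls. Statement 2 then gives the treewidth bound.

A vertex with $\phi_v=0$ loses nothing, since tight sets are admissible. Let $\phi_v\ge1$. Before it is retired, $v$ loses at most $\frac r\theta(\phi_v+1)\le\frac{2r}\theta\phi_v$ edges per call of the main program. When it is retired, all its edges lie in one piece. By Statement 1, at most $K$ later Deletes affect $v$. Each of them uses at most $T$ tight sets in each of at most $K$ pieces containing edges at $v$. So $v$ loses at most $K^2T\phi_v$ further edges. ∎

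*Proof of Theorem 1.1(a).* Run the main program. Since $\Pi$ is preserved by edge deletion, the promised set $F$, restricted to the remaining graph, still yields $\Pi$. This graph has bounded treewidth, so Fact 3.3 finds an admissible set whose deletion yields $\Pi$. Each vertex loses at most $\phi_v$ more edges. Section 11 bounds the running time. ∎

## 5 No Repeated Cutting

**THEOREM 5.1.** *Let $A\in\mathcal P_i$ be a piece at some moment. At all later times, $A\cap E'$ is a union of at most $K$ parts of $\mathcal P_i$. At most $K$ later Deletes remove an edge of $A$.*

*Proof.* The parts of an existing partition are only shrunk and split. So $A\cap E'$ remains a union of parts of $\mathcal P_i$. Their total potential starts at most $K$, and by Lemma 3.5 it never increases. Each part has potential at least 1, which proves the first claim.

Suppose that Delete$(D)$ removes an edge from one of these parts $B$. Let $A'$ be the current piece containing $B$. Some tight set $D'\subseteq D$ of $A'$ meets $B$.

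If $D'$ did not change $B$, then by Lemma 3.4 its proper subset $D'\setminus B$ would give $A'$ the same type as $D'$. This contradicts tightness. So $D'$ changes $B$, and by monotonicity so does $D$. The total potential of the parts inside $A$ therefore drops by at least 1. This can happen at most $K$ times. ∎

## 6 Tree-Like Pieces

**THEOREM 6.1.** *Each part of $\mathcal P_i$, for $i\ge1$, contains at most $2K^2$ parts of $\mathcal P_{i-1}$. Every piece has treewidth at most $2K^2r$, and so does the current graph if $N\le K$.*

*Proof.* When $\mathcal P_i$ is created, each of its parts consists of at most $2K$ former pieces. By Theorem 5.1, each of those gives rise to at most $K$ parts of $\mathcal P_{i-1}$. This proves the first claim.

Form a tree whose nodes at level $i$ are the parts of $\mathcal P_i$, ordered by containment, with a root above the pieces. The bag of a leaf consists of the ends of its edge. The bag of any other node is the union of the boundaries of its children.

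A vertex $v$ appears exactly on the paths from the leaves of its edges to their lowest common ancestor. So this is a tree decomposition. All bags below the root have size at most $2K^2r$, and the root bag has size at most $Nr$. ∎

## 7 Many Pieces Change

**THEOREM 7.1.** *If $N>K$ and no Merge is possible, then every feasible set $F$ changes at least $\varepsilon N$ pieces.*

*Proof.* Suppose that $F$ changes $s$ pieces. If $N-s\le K$, then $s\ge1$ and $N\le(1+K)s$, so we are done. Assume $N-s>K$.

By Lemma 3.4, we can restore the edges of $F$ in the unchanged pieces, one piece at a time, and keep the treewidth at most $w$. So the union $G_0$ of the unchanged pieces has treewidth at most $w$. Let $\lambda_0$ denote boundary size in $G_0$, and put $\omega=3(w+1)$. By Lemma 3.1(a) and (c), each unchanged piece is well-linked in $G_0$ and has $\lambda_0\le\omega$.

We build a binary tree whose root is $G_0$ and whose leaves are the unchanged pieces. Let $X$ be a node with at least two pieces.

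- If $\lambda_0(X)>\omega$, then Lemma 3.1(b) and (c) give a split of $X$ into two unions of pieces. These are its children.
- If $\lambda_0(X)\le\omega$, then its children are one piece and the rest of $X$. The rest has $\lambda_0\le2\omega$.

Every node therefore has $\lambda_0\le2\omega$.

Next we form disjoint *groups*, each with between $K+1$ and $2K$ pieces. Call a node *big* if it has more than $K$ pieces. Every minimal big node is a group. Let there be $\ell$ of these.

The big nodes with exactly one big child form at most $2\ell-1$ maximal paths. Along each path, collect the other children, and close a group as soon as it has more than $K$ pieces. At most $K$ pieces are left over per path. Each such group is a difference of two nodes. Thus all groups have $\lambda_0\le4\omega=r$. If there are $g\ge\ell$ groups in total, then

$$N-s\le2Kg+(2\ell-1)K\le4Kg.$$

No group can be merged. So each group has a boundary vertex in the current graph that is not on its boundary in $G_0$. Such a vertex is on the boundary of a changed piece. Also, all its edges in $G_0$ belong to that group, so different groups give different vertices. Hence $g\le rs$, and $N\le(1+4Kr)s$. ∎

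## 8 Charging the Hubs

Fix a call of Solve that reaches its loop. For a feasible set $F$, let $y^F$ put weight 1 on the profile of $F\cap A$ for each piece $A$. By Theorem 7.1, $y^F$ satisfies (4.1). A vertex $v\in W$ is on the boundary of every piece in which it has an edge. Therefore $\mathrm{load}_v(y^F)=\deg_F(v)$.

**LEMMA 8.1.** *Let $q$ and $D$ be as in an iteration of the loop. For every feasible $F$, the graph $E'\setminus D$ has a feasible set $F'$ with $\deg_{F'}(v)\le\mathrm{rest}^q_v(y^F)$ for all $v\in W$.*

*Proof.* Let $\mathcal A$ be the set of pieces to which $F$ gives a frequent type. Let $F'$ consist of the edges of $F\setminus D$ outside these pieces. It is admissible and satisfies the degree bound.

Start with $E'\setminus F$, which has treewidth at most $w$. For each $A\in\mathcal A$, replace $A\setminus F$ by $A\setminus D_{A,\tau}$, where $\tau$ is the type that $F$ gives $A$. By Lemma 3.4, the treewidth stays at most $w$. The resulting graph contains $(E'\setminus D)\setminus F'$. ∎

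**THEOREM 8.2.** *Suppose that a feasible set exists and $b\ge0$. Then Statement 4 holds for $\mathrm{Solve}(\text{state},b,t)$.*

*Proof.* We use induction on $t$. Termination of the loop is shown in Section 11. A call that returns before the loop deletes nothing.

We first show that $Q_0$ always contains $y^F$ for every feasible $F$. Suppose the recursive call returns prices $\pi$. By Lemma 8.1 and induction,

$$\sum_v\hat\pi_v\,\mathrm{rest}^q_v(y^F)\ge\sum_v\pi_v\deg_{F'}(v)>\sum_v\pi_vb'_v\ge\beta.$$

So $y^F$ satisfies (4.2). In particular, $Q_0$ is never empty. If the call itself returns prices, then (4.3) applied to $y^F$ gives the required inequality.

Now suppose that the call returns a state. Let $q$ and $D$ belong to its last iteration, and let $v\in W$. A frequent pair $(A,\tau)$ contributes at least $\theta\mu_v$ to $\mathrm{load}_v(q)$, while $D_{A,\tau}$ has at most $r\mu_v$ edges at $v$. Summing over the frequent pairs gives

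$$\deg_D(v)\le\frac r\theta\bigl(\mathrm{load}_v(q)-\mathrm{rest}^q_v(q)\bigr).$$

By induction, the loss of $v$ in the recursive call, before it is retired, is at most

$$\frac r\theta\bigl(b'_v+4\delta(t-1)\bigr)\le\frac r\theta\bigl(\mathrm{rest}^q_v(q)+4\delta t\bigr).$$

Add these bounds and use $\mathrm{load}_v(q)\le b_v$. ∎

## 9 A Polynomial-Time Ratio Independent of n

We now prove Theorem 1.1(b). The algorithm uses the same Merge and Delete operations, so Theorems 5.1, 6.1 and 7.1 apply. For each vertex $v$, let

$$J_v=1+\lfloor\log_2(\phi_v+1)\rfloor,\qquad\eta_v=\frac{\varepsilon}{2rJ_v}.$$

We maintain a polytope $P\subseteq[0,1]^E$. Initially it is defined by $\sum_{e\ni v}y_e\le\phi_v$ for all $v$. An *attempt* takes the point $x\in P$ of minimum norm and starts from the input graph with no edges marked. It repeats four steps.

1. Merge while possible. If $N\le K$, stop with success.
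2. For each piece $A$, each $v\in\partial A$ and each $0\le j<J_v$, consider the edges of $A$ at $v$ that lack the mark $(v,j)$. If their total $x$-value is at least $\eta_v2^j$, give them this mark and *record* $A$ for $(v,j)$.
3. For an edge $e$ in a piece $A$, let $a_e$ be the sum of $2^{-j}$ over all marks $(v,j)$ that $e$ lacks, where $v\in e\cap\partial A$ and $0\le j<J_v$. Deleted edges have $a_e=0$.
4. If some piece is changed by an admissible subset of $a$-weight less than 1, shrink this subset to a tight set and Delete it. Otherwise, add the constraint $a\cdot y\ge\varepsilon N$ to $P$ and begin a new attempt.

**LEMMA 9.1.** *Every added constraint holds for the indicator vector of every feasible set of $G$. The current point $x$ violates it by at least $\varepsilon/2$.*

*Proof.* A feasible set of $G$ restricts to a feasible set of the current graph. By Theorem 7.1, it changes at least $\varepsilon N$ pieces. Since Step 4 found nothing to delete, it has $a$-weight at least 1 in each of them.

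After Step 2, each triple $(A,v,j)$ contributes less than $\eta_v$ to $a\cdot x$. Hence $a\cdot x\le\varepsilon N/2$. ∎

**THEOREM 9.2.** *In any attempt, each vertex $v$ loses $O(J_v^2\phi_v)$ edges.*

*Proof.* First suppose that a set $D\subseteq A$ is deleted with $v\in\partial A$ and $2^j\le\deg_D(v)<2^{j+1}$. Admissibility gives $j<J_v$. Since $D$ has $a$-weight less than 1, one of its edges has the mark $(v,j)$. So $D$ meets a set recorded for $(v,j)$.

Each record for $(v,j)$ newly marks edges at $v$ of total $x$-value at least $\eta_v2^j$. There are thus at most $\phi_v/(\eta_v2^j)$ such records. By Theorem 5.1, each is met by at most $K$ later deletions. Summing over $j$, the loss from these deletions is at most

$$\sum_{j<J_v}2^{j+1}\cdot K\cdot\frac{\phi_v}{\eta_v2^j}=\frac{4Kr}{\varepsilon}J_v^2\phi_v.$$

Now consider the first deletion at $v$ from a piece $A$ with $v\notin\partial A$. All edges at $v$ then lie in $A$. By Theorem 5.1, this deletion and all later ones remove at most $K\phi_v$ edges at $v$. ∎

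By Lemma 9.1, $P$ never becomes empty. Section 11 shows that some attempt succeeds within polynomial time. The remaining graph then has bounded treewidth, and we finish with Fact 3.3 as before. This proves Theorem 1.1(b).

## 10 Clusterings with a Backbone

In this section, $w\ge0$ is the width in Theorem 1.2. Let $\phi=\max\{\mathrm{OPT},1\}$ and $s=\phi+w$. Let $H^*$ be an optimal graph with backbone $B^*$, and let $N[v]$ be the closed neighborhood of $v$ in $G$.

The neighborhood of a cluster $C$ of $H^*$ is a clique in the torso, so it has at most $w$ vertices. Therefore

$$|N[u]\,\Delta\,C|\le s\qquad\text{for all }u\in C.\tag{10.1}$$

Call $v$ *central* if $|N[v]|>11s$ and all but at most $s$ vertices $u\in N[v]$ satisfy $|N[u]\Delta N[v]|\le2s$. The *core* of a central vertex $v$ is

$$L(v)=\{u:|N[u]\,\Delta\,N[v]|\le4s\}.$$

**LEMMA 10.1.** *For every core $L$, there is a cluster $C$ such that $|C|>8s$, $C\subseteq L\subseteq C\cup N_{H^*}(C)$, and $|N[u]\Delta C|\le7s$ for all $u\in L$. Cores of different clusters are disjoint. Every cluster with more than $12s$ vertices has a core.*

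*Proof.* Let $v$ be central, and let $Y$ be the set of $u\in N[v]$ with $|N[u]\Delta N[v]|\le2s$. Then $|Y|>10s$. In $H^*$, each vertex of $Y$ has at most $3s$ non-neighbors in $Y$. So $H^*[Y]$ has minimum degree at least $w$. Every nonempty subgraph of the torso has a vertex of degree less than $w$, so $Y\not\subseteq B^*$.

Thus $Y$ meets a cluster $C$. By (10.1), $|N[v]\Delta C|\le3s$, and hence $|C|>8s$. The triangle inequality gives $C\subseteq L(v)$, and $|N[u]\Delta C|\le7s$ for all $u\in L(v)$. Each such $u$ has $|N[u]\cap C|>s\ge\phi$, so it lies in $C\cup N_{H^*}(C)$.

A common vertex of cores of different clusters $C,C'$ would give $16s<|C\Delta C'|\le14s$, which is impossible.

Finally, if $|C|>12s$, then (10.1) shows that every $v\in C$ is central and $C\subseteq L(v)$. A core contains only one cluster, so $L(v)$ is a core of $C$. ∎

*Proof of Theorem 1.2.* Choose a maximal family of disjoint cores. By Lemma 10.1, it contains exactly one core for each cluster that has a core.

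Construct $\tilde G$ from $G$ as follows. For each chosen core $L$, remove the edges inside $L$ and add a new vertex adjacent to all of $L$. Label the new vertices as *centers*. Set $\phi_v=0$ for centers and $\phi_v=13s$ for all other vertices.

Let $\Pi$ say that there is a set $B$ of non-centers with two properties:

- Each component outside $B$ is a single vertex or a star around a center.
- The torso on $B$ has a tree decomposition with bags of size at most $w$.

This property is preserved by edge deletion and implies treewidth at most $w+1$. It is $\mathrm{MSO}_2$-definable, because adjacency in the torso is definable and bounded treewidth is characterized by finitely many excluded minors. So $\Pi$ is tree-like.

Let $F$ consist of the edges of $\tilde G$ between non-centers that are absent from $H^*$ or lie inside a cluster. An edge of the second kind lies in a cluster without a core, which has at most $12s$ vertices. So $F$ is admissible.

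In $\tilde G-F-B^*$, each cluster with a core becomes a star, and the other clusters become isolated vertices. The neighborhood of each component is contained in $N_{H^*}(C)$, where $C$ is its cluster. So the torso is a subgraph of the torso of $H^*$, and $\tilde G-F$ has $\Pi$.

Theorem 1.1 now gives a spanning subgraph $\tilde H$ with $\Pi$ that keeps all edges at the centers. Let $B$ be its witness. Obtain $H$ by removing the centers and making every chosen core a clique.

The components of $H-B$ are cliques. For a chosen core $L$, the set $L\cap B$ is adjacent to the center of $L$, so it was already a clique in the torso of $\tilde H$. Thus the torso gains no edges, and $B$ is a backbone of width $w$.

By Lemma 10.1, each vertex gains at most $7s+w$ edges compared with $G$. Its lost edges are bounded by Theorem 1.1, and $s\le(w+1)\phi$. As $\phi$ is unknown, we try every value from 1 to $n$ and keep the best output. ∎

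## 11 Runtime Analysis

A possible Merge is found by trying all sets of at most $2K$ pieces. By Theorem 6.1, a repair tests only a constant number of partitions of each part. Every Merge and every Delete lowers $\Psi$, so at most $Km$ operations lead to any state.

A piece has bounded treewidth and at most $Tn^r$ profiles. Facts 3.2 and 3.3 therefore list all profiles with witnesses, compute tight sets, and carry out Step 4 of Section 9, all in polynomial time.

The point of minimum norm in a rational polytope can be computed in polynomial time [13]. If $q$ is this point and $q'$ is the corresponding point after a constraint is added, then convexity gives

$$\|q'\|^2\ge\|q\|^2+\|q'-q\|^2.\tag{11.1}$$

Consider Algorithm 1, where we may assume $d=O(\log n)$. The rounding ensures that all constraints have coefficients of $O(\log n)$ bits. Since $\sum_v\mathrm{rest}^q_v(q)\le n^2$, we have

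$$\sum_v\hat\pi_v\,\mathrm{rest}^q_v(q)\le\sum_v\pi_v\,\mathrm{rest}^q_v(q)+\delta\le\sum_v\pi_vb'_v-2\delta\le\beta-\delta.$$

So $q$ violates (4.2) by at least $\delta$. That constraint has polynomially many coefficients, each at most $2n$. By (11.1), $\|q\|^2$ increases by an inverse polynomial from one iteration to the next. It never exceeds $N\le m$, so each call makes polynomially many recursive calls. The recursion has depth $d$, and the total time is $n^{O(d)}$.

In Section 9, every $a_e$ is at most 4, and $x$ violates the new constraint by at least $\varepsilon/2$. By (11.1), $\|x\|^2$ increases by at least $\varepsilon^2/(64m)$ per attempt. Since $\|x\|^2\le m$, there are $O(m^2)$ attempts, and the total time is polynomial.

These time bounds do not use the existence of a feasible set. For a guess of $\phi$ that is too small, we abort if a required point or edge set does not exist. So all guesses can be tried within the stated time.
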